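# Optimal Rates for Multivariate Failure Time Data with Competing Risks: Parametric Cause-specific Hazards and Non-parametric Frailty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the dependence between competing risks can be learned from clustered failure times without covariates. The baseline hazards are parametric (for example Weibull, Gamma or log-logistic) and the frailty distribution is unspecified. With $N$ clusters of size $n$ and $q>n$ light-tailed frailties, the minimax risk for the frailty Laplace transform is $\exp\{-(\log N)^{n/q+o(1)}\}$ at almost every baseline parameter. For bounded frailties, the minimax Wasserstein risk is $(\log N)^{-n/q+o(1)}$. Thus, with $L$ shared cause-specific frailties, a polynomial rate is available exactly when $n\ge L$. If $n<L$ and only the frailty variances are bounded, the exponent for Weibull hazards with shapes common to the individuals falls from $n/L$ to $(n-1)/(L-1)$. The words "almost every" cannot be removed, because identifiability can fail on a dense set of parameters.

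## 1 Introduction

Ghosh, Dewanji and Das (2024) studied pairs of failure times with competing risks, with parametric baseline hazards and an arbitrary frailty distribution of unit mean. They stated identifiability theorems for four frailty structures. In two of these, each cause has its own frailty. The frailty distribution then carries the dependence between causes, which a single failure time cannot reveal without assumptions (Tsiatis, 1975).

The established remedies use covariates (Heckman and Honoré, 1989; Abbring and van den Berg, 2003), as does recent work on Archimedean copulas (Akhmedov, 2026; Tedesco, 2026). Abbring and van den Berg also treat repeated spells. For a single risk, Ishwaran (1996) studied estimation rates in Weibull mixtures. We know of no earlier minimax rates for the joint distribution of cause-specific frailties in clustered data without covariates.

In this paper we find these rates for every cluster size and number of causes. We also correct Theorems 4.1 and 5.1 of Ghosh et al. (2024). Their proofs apply a uniqueness theorem of Lin and Dou (2021) to points on a curve, whereas that theorem requires a product grid. Proposition 5.3 and Theorem 6.2 below give counterexamples.

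A cluster consists of $n\ge1$ individuals exposed to $L\ge2$ causes. Individual $k$ fails at time $T_k$ from cause $J_k$. Given the frailties, the individuals are independent, with cause-specific hazards $h_j^{(k)}(t)\epsilon_j^{(k)}$. The four structures differ in which $\epsilon_j^{(k)}$ coincide: all of them (shared), those with equal $k$ (correlated), those with equal $j$ (shared cause-specific), or none (correlated cause-specific).

Let $\epsilon=(\epsilon_1,\dots,\epsilon_q)$ list the distinct frailties. Let $G$ be its distribution and $\phi_G(s)=\int e^{-s\cdot\epsilon}dG$. Let $\Lambda_i(t;\xi)$ be the sum of the cumulative baseline hazards $H_j^{(k)}(t_k)$ over the pairs $(j,k)$ with frailty $\epsilon_i$, where $\xi$ is the baseline parameter. Then
$$\Pr(T_1>t_1,\dots,T_n>t_n)=\phi_G(\Lambda(t;\xi)).$$
We observe $N$ independent clusters, with follow-up ending at an arbitrary fixed time $\tau<\infty$.

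We take $H_j^{(k)}(t)=H(\alpha_j^{(k)}t;\gamma_j^{(k)})$, where $H$ is real-analytic on $(0,\infty)^2$ and $\partial_vH(v;\gamma)>0$. For small $v$, locally uniformly in $\gamma$, we assume
$$H(v;\gamma)=v^\gamma\psi(v^\gamma,v,\gamma),\tag{1}$$
with $\psi$ real-analytic near $\{(0,0)\}\times(0,\infty)$ and $\psi(0,0,\gamma)>0$. The Weibull family has $\psi=1$, and the log-logistic family has $\psi(w,v,\gamma)=w^{-1}\log(1+w)$. The Gamma family has $\psi=-w^{-1}\log\{1-wg(v,\gamma)\}$, where $v^\gamma g(v,\gamma)$ is the Gamma distribution function.

The vector $\xi$ of shapes and scales ranges over a box $\Xi$ in the positive orthant. A *box* is a product of non-degenerate compact intervals. The parameters may be unrestricted, or the shapes, or both shapes and scales, may be common to the individuals. In each case "almost every" refers to Lebesgue measure on the free coordinates.

Fix $A>1$ and $\beta>0$. We use three classes of distributions on $(0,\infty)^q$, all with unit means:

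- $\mathcal G_b$, in which $\epsilon_i\le A$ for all $i$;
- $\mathcal G_e$, in which $\mathbb E\exp\{\beta\sum_i(\epsilon_i-A)\}\le1$;
- $\mathcal G_v$, in which $\mathbb E\epsilon_i^2\le A$ for all $i$.

The first class is contained in the other two. Fix a box $\mathcal B\subset(0,\infty)^q$. The *risk* of an estimator $\hat\phi$ over a class $\mathcal G$ at $\xi$ is
$$\sup_{G\in\mathcal G}\mathbb E_{\xi,G}\sup_{\mathcal B}|\hat\phi-\phi_G|.$$

**Definition 1.** The model has *exponent* $\kappa$ over $\mathcal G$ at $\xi$ if, for some $C$ and all large $N$:

(a) every estimator, even one that knows $\xi$, has risk at least $\exp\{-(\log N)^\kappa(\log\log N)^{C}\}$;

(b) the estimator of Section 3, which does not know $\xi$, has risk at most $\exp\{-(\log N)^\kappa(\log\log N)^{-C}\}$.

We obtain the following exponents at almost every $\xi$.

| Frailty structure | $q$ | Over $\mathcal G_b$ or $\mathcal G_e$ | Over $\mathcal G_v$ |
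|---|---|---|---|
| Shared | $1$ | $1$ | $1$ |
| Correlated | $n$ | $1$ | $1$ |
| Shared cause-specific, $n\ge L$ | $L$ | $1$ | $1$ |
| Shared cause-specific, $2\le n<L$ | $L$ | $n/L$ | $(n-1)/(L-1)$ † |
| Correlated cause-specific | $nL$ | $1/L$ | not identifiable ‡ |

† Part (b) holds for all the families. Part (a) is proved for Weibull hazards with shapes common to the individuals.
‡ For Weibull hazards. For $n=1$ the two cause-specific models coincide.

The joint survival function of the latent failure times is $\phi_G$ evaluated at sums of cumulative hazards. Since $\xi$ is estimated at a polynomial rate, the same exponents apply to that function on boxes of positive times.

The exponent $n/q$ comes from a count. The data show $\phi_G$ and a few derivatives along an $n$-dimensional surface. At precision $e^{-\ell}$ this gives roughly $\ell^n$ numbers, while $G$ has roughly $d^q$ moments of order at most $d$. The main difficulty is to prove that the count is attained, since it can fail completely at rational shapes. We find, for each $d$, one rational parameter at which the count is exact up to degree $d$. An interpolation determinant then transfers this information to almost every parameter.

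Related inequalities for polynomials are known on exponential curves (Coman and Poletsky, 2010; Kadyrov and Lawrence, 2014) and on their products (Brudnyi, 2018). Here we need bounded holomorphic functions, and sums of more general curves. Comparing arithmetic and analytic bounds for a determinant is a standard idea in number theory; see Bombieri and Pila (1989).

Sections 2 and 3 contain the analytic and statistical tools. Sections 4–6 treat the frailty structures, and Section 7 concludes.

## 2 Propagation of smallness

Positive constants $c,C$ may change from line to line. They do not depend on $N$, $d$, $\ell$, $G$ or $f$. Write $\|f\|_E=\sup_E|f|$, and let $\mathbb D_\varrho$ be the closed polydisc of radius $\varrho$ about the origin. Let $V_d$ be the space of polynomials of degree at most $d$ in $p$ variables, and put $M=\dim V_d$. For $z^1,\dots,z^M\in\mathbb C^p$, define
$$\Delta_d(z^1,\dots,z^M)=\det\big((z^i)^m\big)_{i\le M,\ |m|\le d}.$$

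The first lemma is of a known type (Brudnyi, 1999).

**Lemma 2.1.** *Let $U\subset\mathbb C^p$ be a product of open rectangles, $\mathcal K\subset U$ a compact set, and $B\subset U\cap\mathbb R^p$ a box. Every holomorphic $g$ on $U$ with $|g|\le1$ satisfies*
$$\int_B\log(1/|g|)\le C\log(1/\|g\|_{\mathcal K}).$$
*In particular, $\|g\|_{\mathcal K}\le\|g\|_E^{|E|/C}$ for every $E\subset B$ of positive measure $|E|$.*

*Proof.* Choose open rectangles $U_j'$ with closures in $U_j$ whose product contains $\mathcal K\cup B$. By the maximum principle, some $z\in\prod_j\partial U_j'$ has $|g(z)|\ge\|g\|_{\mathcal K}$.

Seen from any point of $\partial U_j'$, the harmonic measure of $U_j\setminus B_j$ dominates $c$ times Lebesgue measure on $B_j$. For an ellipse with foci at the ends of $B_j$, this follows by mapping to an annulus. Harnack's inequality and monotonicity in the domain give the general case. Hence $w(z_j)\le c\int_{B_j}w$ for every subharmonic $w\le0$ on $U_j$. Apply this to $\log|g|$ in each variable in turn. ∎

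**Lemma 2.2.** *Let $d\ge2$, $K\ge1$, $0<\rho\le1/2$ and $D=\lceil(2p+8)Kd\rceil$. Suppose that $z^1,\dots,z^M\in\mathbb D_\rho$ satisfy $|\Delta_d|\ge\rho^{KMd}$. Let $f$ be holomorphic near $\mathbb D_4$, with $\|f\|_{\mathbb D_4}\le1$ and $|f(z^i)|\le\rho^D$ for all $i$. Then*
$$\log\frac1{\|f\|_{\mathbb D_1}}\ge\frac{c\,d}{K^{p-1}\log D}-1,$$
*where $c$ depends only on $p$.*

*Proof.* Norms in this proof are taken over $\mathbb D_1$. Assume $f\ne0$ and write $\|f\|=e^{-\omega}$. We show that a small $\omega$ would make half the singular values of the interpolation matrix small.

Let $Q\in V_D$ with $\|Q\|=1$. By Bernstein's inequality, $|Q|\ge1/2$ on some polydisc $z+\mathbb D_\eta\subset\mathbb D_1$ with $\eta=1/(4pD)$. The three circles theorem about $z$, with radii $\eta,2,3$, gives $\|f\|_{z+\mathbb D_\eta}\ge e^{-C\omega\log D}$. Put $a=\lceil C_1(\omega+1)\log D\rceil$, with $C_1$ large enough that
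$$\|fQ\|\ge2^{1-a},\qquad D+a+2\le2^a.$$

Let $f_a$ be the Taylor polynomial of $f$ of degree $a$, so that $\|f-f_a\|\le4^{-a}$. Let $P$ be the Taylor polynomial of $fQ$ of degree $D+a$. Then $fQ-P$ is the part of $(f-f_a)Q$ of degree above $D+a$. Each homogeneous part of a function has norm at most that of the function, so
$$\|fQ-P\|\le(D+a+2)4^{-a}\le2^{-a}.$$
Therefore $\|P\|\ge2^{-a}$. By the Schwarz lemma,
$$|P(z^i)|\le2\rho^D\le2^{a+1}\rho^D\|P\|\qquad(i\le M).\tag{2}$$
The map $Q\mapsto P$ is linear and injective. So (2), between its outer terms, holds on a subspace $W\subset V_{D+a}$ of dimension $\dim V_D$.

Suppose that $a\le c_1d/K^{p-1}$, with $c_1<1$ small. Then $W$ has codimension at most $CaD^{p-1}\le M/2$, and hence $\dim(W\cap V_d)\ge M/2$. All singular values of the matrix $((z^i)^m)$ are at most $M$. By (2), at least half of them are at most $M2^{d+1}\rho^D$. Since $M\le2^{d+p}$,
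$$|\Delta_d|\le M^M(2^{d+1}\rho^D)^{M/2}\le\rho^{M\{D/2-(p+2)d\}}\le\rho^{2KMd}.$$
This contradicts the hypothesis. Thus $a>c_1d/K^{p-1}$, which proves the lemma. ∎

The next lemma supplies the rational parameters.

**Lemma 2.3.** *Let $1\le r<p$, $d\ge2$, $b=\lfloor d^{1/r}\rfloor+1$ and $R=b^{p-r}$. Put*
$$e_j=R+b^{j-1}\quad(1\le j\le p-r),\qquad e_{p-r+j}=jR\quad(1\le j\le r),$$
*and $\pi_j(y)=y_1^{e_j}+\dots+y_r^{e_j}$. Then the monomials $\pi^m$ with $|m|\le d$ are linearly independent. Moreover, $R\asymp d^{p/r-1}$ and $1\le e_j/R\le r+1$.*

*Proof.* Let $F_j=\mathbb C(y_1^{b^j},\dots,y_r^{b^j})$. For $j\le p-r$ we have $\pi_j\in F_{j-1}$ and $\pi_{j+1},\dots,\pi_p\in F_j$.

Multiplying each $y_k^{b^{j-1}}$ by a $b$th root of unity $\zeta_k$ is an automorphism of $F_{j-1}$ that fixes $F_j$. It sends $\pi_j$ to $\sum_k\zeta_ky_k^{e_j}$. These $b^r$ images are distinct, so $\pi_j$ has degree at least $b^r>d$ over $F_j$.

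Given a relation of degree at most $d$, we can therefore equate coefficients of the powers of $\pi_1$, then of $\pi_2$, and so on up to $\pi_{p-r}$. What remains are relations among the first $r$ power sums of $y_1^R,\dots,y_r^R$. These power sums are algebraically independent. The last assertions follow from the definitions. ∎

**Definition 2.** Let $1\le r<p$, $0<t_0\le1$, and let $\Theta$ be a box. A map $Z:(0,t_0]^r\times\Theta\to\mathbb R^p$ is *admissible* if the following hold.

(A1) Each $Z(t;\cdot)$ extends holomorphically to a fixed product of open rectangles containing $\Theta$, and there $|Z_j|\le(\max_kt_k)^c$.

(A2) For each large $d$ there are $\theta_d\in\Theta$ and an integer $R\asymp d^{p/r-1}$ such that $Z(y_1^R,\dots,y_r^R;\theta_d)$ extends holomorphically to a fixed polydisc $\mathbb D_{y_0}$, $y_0\le1$. There $|Z_j|\le1$ and
$$Z_j=c_j\pi_j(y)+\text{terms of higher degree},\qquad c_j\ge c.$$
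The $\pi_j$ are homogeneous integer polynomials of degree at most $CR$, and the $\pi^m$ with $|m|\le d$ are linearly independent.

**Theorem 2.4.** *Let $Z$ be admissible and $0<r_0\le1$. There is a measurable function $\ell_0(\theta)$, finite almost everywhere, with the following property. Suppose that $\ell\ge\ell_0(\theta)$, that $f$ is holomorphic near $\mathbb D_{4r_0}$ and bounded by one on it, and that $|f(Z(t;\theta))|\le e^{-\ell}$ whenever $Z(t;\theta)\in\mathbb D_{4r_0}$. Then*
$$\|f\|_{\mathbb D_{r_0}}\le\exp\{-\ell^{r/p}(\log\ell)^{-3p-1}\}.$$

*Proof.* Fix a large $d$. Take an integer $Y\le CdR$ exceeding the degrees of all $\pi^m$, $|m|\le d$. These polynomials remain independent as functions on $\{1,\dots,Y\}^r$. So there are points $y^1,\dots,y^M$ of this grid for which $\Delta_d(\pi(y^1),\dots,\pi(y^M))$ is a non-zero integer.

Put $t^i_k(\lambda)=(\lambda y_0y^i_k/Y)^R$ and
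$$g(\lambda)=\frac1{M!}\Delta_d\big(Z(t^1(\lambda);\theta_d),\dots,Z(t^M(\lambda);\theta_d)\big).$$
By (A2), $g$ is holomorphic and bounded by one in the unit disc. Its first non-zero Taylor coefficient has order $w=\sum_m\deg\pi^m\le CMdR$, and modulus at least $(y_0/Y)^wc^{Md}/M!$. Cauchy's inequality gives
$$\|g\|_{\mathbb D_{1/2}}\ge e^{-CMdR\log d}.$$
By Lemma 2.1, a bound of the same form holds for $|g(\lambda)|$ at some real $\lambda\in[1/8,1/4]$. Fix this $\lambda$. The points $t^i=t^i(\lambda)$ lie in $(0,4^{-R}]^r$.

Now let $\theta$ vary, and put $\Delta(\theta)=\Delta_d(Z(t^1;\theta),\dots,Z(t^M;\theta))$. By (A1) and Lemma 2.1,
$$\int_\Theta\log\frac{M!}{|\Delta(\theta)|}\,d\theta\le CMdR\log d.$$
Markov's inequality shows that, outside a set of measure $C(\log d)^{-2}$,
$$|\Delta(\theta)|\ge\exp\{-MdR(\log d)^3\}.\tag{3}$$
These measures are summable as $d$ runs through the powers of two. By the Borel–Cantelli lemma, almost every $\theta$ satisfies (3) for all such $d$ beyond a measurable threshold.

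For such $\theta$, the points $z^i=Z(t^i;\theta)/r_0$ lie in $\mathbb D_\rho$ with $\rho=e^{-cR}$. Division by $r_0$ does not decrease $|\Delta_d|$. Hence Lemma 2.2 applies to $f(r_0\,\cdot)$, with $K\asymp(\log d)^3$, as soon as $\ell\ge CdR(\log d)^3$. The largest power of two meeting this condition satisfies $d\asymp\{\ell/(\log\ell)^3\}^{r/p}$. The lemma gives
$$\log(1/\|f\|_{\mathbb D_{r_0}})\ge cd(\log d)^{-3p+2}-1,$$
and the result follows because $r<p$. ∎

For the lower bounds, let $[P]$ be the largest modulus of a coefficient of $P$. Chebyshev's growth inequality, applied in each variable, gives
$$\|P\|_I\ge(c\delta)^{Cd}[P]\qquad(P\in V_d)\tag{4}$$
for every real cube $I$ of side $\delta\le1/2$ in a fixed bounded set. For small $\eta>0$, put
$$\Omega=\{x\in\mathbb C:\ \Re x<\eta,\ |\Im x|<\eta(1+|\Re x|)\}.$$

**Lemma 2.5.** *Let $1\le r<p$. Consider a fixed number of Hölder continuous maps $u:(0,1]^r\to\mathbb R^p$, such that each $u(e^{x_1},\dots,e^{x_r})$ extends to a bounded holomorphic map on $\Omega^r$. For $d=\lceil C(\log N\log\log N)^{r/p}\rceil$ and large $N$, there is a real $P\in V_d$ with $[P]=1$ and $|P(u(t))|\le N^{-3}$ for all these maps and all $t$. The constants depend on the maps only through their Hölder and supremum bounds.*

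*Proof.* Put $\ell=3\log N$, so that $d=o(\ell)$. If $[P]=1$, then $|P\circ u|\le e^{Cd}\le e^\ell$ on $\Omega^r$, in the variables $x$.

Cover $[-C_1\ell,0]$ by $O(\log\ell)$ intervals of length comparable to one plus their distance from zero. Choose them so that the concentric discs of three times their radius lie in $\Omega$. At the centre of each product of $r$ intervals, require the Taylor coefficients of $P\circ u$ of degree below $3\ell$ to vanish.

These are $O((\ell\log\ell)^r)$ real linear conditions. For large $C$ this is fewer than $\dim V_d$, so there is a solution with $[P]=1$. The Schwarz lemma gives $|P\circ u|\le e^\ell3^{-3\ell}\le e^{-2\ell}$ for $t\in[e^{-C_1\ell},1]^r$. For large $C_1$, Hölder continuity extends the bound $e^{-\ell}$ to all $t$. ∎

## 3 Estimation and testing

The results of this section hold for all four structures and all three classes.

Consider the events $\{T_k>t_k\text{ for all }k\}$, $t\in[0,\tau]^n$, and $\{T_k\le t,J_k=j\}$, $t\le\tau$. Let $(\hat\xi,\hat G)\in\Xi\times\mathcal G$ minimize, to within $1/N$, the largest difference between the model and empirical probabilities of these events. Searching over a countable dense subset makes the estimator measurable. We estimate $\phi_G$ by $\phi_{\hat G}$.

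The next proof is a quantitative form of the small-time argument of Heckman and Singer (1984).

**Lemma 3.1.** *For large $N$, uniformly in $(\xi,G)$, with probability at least $1-C/N$,*
$$|\hat\xi-\xi|\le N^{-c},\qquad\sup_{t\in(0,\tau]^n}\big|(\phi_{\hat G}-\phi_G)(\Lambda(t;\xi))\big|\le N^{-c}.$$

*Proof.* The events form a Vapnik–Chervonenkis class. So, with the stated probability, their fitted and true probabilities differ by at most $\delta=3N^{-1/3}$.

Unit means, bounded second moments and (1) give, uniformly as $t\to0$,
$$\Pr(T_k\le t,J_k=j)=\psi(0,0,\gamma)(\alpha t)^\gamma\{1+O(t^c)\},$$
where $(\gamma,\alpha)=(\gamma_j^{(k)},\alpha_j^{(k)})$. Let $\gamma_+$ be the largest shape allowed in $\Xi$, and take $t=\delta^{1/(2\gamma_+)}$. At $t$ and $t/2$ these probabilities are at least $c\delta^{1/2}$. Their fitted and true logarithms therefore differ by $O(\delta^{1/2})$.

Subtracting the two comparisons gives $|\hat\gamma-\gamma|\le C\delta^c$. Either comparison then gives $|\hat\alpha-\alpha|\le C\delta^c\log(1/\delta)$.

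Finally, $\Lambda(t;\xi)$ is Lipschitz in $\xi$ uniformly in $t$, and $\phi_{\hat G}$ is Lipschitz because the means are one. So we may replace $\hat\xi$ by $\xi$ in the comparison of the joint survival functions. ∎

Write $W_1$ for the Wasserstein distance of order one.

**Lemma 3.2.** *Let $\nu$ be a signed measure on $(0,\infty)^q$ with Laplace transform $f$. Suppose that $f(0)=0$, $\nabla f(0)=0$, and $\int(1+|\epsilon|^2)\,d|\nu|$ is sufficiently small. Then $\nu=G_+-G_-$ with $G_\pm\in\mathcal G_v$. If $\nu$ is carried by $(0,1]^q$, then $G_\pm\in\mathcal G_b$.*

*The total variation distance between the two laws of an observed cluster is at most*
$$C\max_{|\mu|\le n}\ \sup_{t\in(0,\tau]^n}|\partial^\mu f(\Lambda(t;\xi))|.\tag{5}$$
*If (5) is at most $1/(2N)$, every estimator has risk at least $\|f\|_{\mathcal B}/4$, and Wasserstein risk at least $W_1(G_+,G_-)/4$.*

*Proof.* The Jordan parts $\nu_\pm$ have the same mass $m$ and the same first moments. Put
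$$G_\pm=\nu_\pm+(1-m)\delta_x,\qquad x=\frac{\mathbf 1-\int\epsilon\,d\nu_\pm}{1-m}.$$
The means are one, and $x$ is close to $\mathbf 1$. This proves the assertions about the classes.

Suppose the individuals in a set $S$ fail from causes $j_k$ and the others are censored, so that $t_k=\tau$ for $k\notin S$. The density of this observation is
$$\prod_{k\in S}h_{j_k}^{(k)}(t_k)\,(-\partial)^\mu\phi_G(\Lambda(t;\xi))$$
for a multi-index with $|\mu|=|S|$. Integration gives (5). The last assertion is Le Cam's two-point inequality. ∎

## 4 Non-parametric shared and correlated frailty models

Here $q\le n$, and the data show the Laplace transform on an open set.

**Theorem 4.1.** *In the shared and correlated models, at every $\xi$ and over each of the three classes, the estimator has risk at most $CN^{-c}$. Every estimator has risk at least $c/N$. The same holds at almost every $\xi$ in the shared cause-specific model with $n\ge L$.*

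*Proof.* In the first two models, the image of $\Lambda$ contains a box.

In the third, consider the Jacobian minor $\det(h_j^{(k)}(t_k))_{j,k\le L}$, which is real-analytic in $(t,\xi)$. Take unit scales, $\gamma_j^{(k)}=j$ and $t_k=\lambda k$. As $\lambda\to0$, its leading coefficient is a non-zero multiple of a Vandermonde determinant. So the minor does not vanish identically, and the image of $\Lambda$ contains a box for almost every $\xi$.

The function $(\phi_{\hat G}-\phi_G)/2$ is holomorphic and bounded by one on $\{\Re s_i>0\}$. Lemmas 3.1 and 2.1 give the upper bound. For the lower bound, multiply a fixed non-zero $\nu$ as in Lemma 3.2, carried by $(0,1]^q$, by $c/N$. ∎

## 5 Non-parametric shared cause-specific frailty model

Now $q=L$ and $\Lambda_j(t;\xi)=\sum_kH_j^{(k)}(t_k)$. It remains to treat $n<L$.

**Theorem 5.1.** *Let $n<L$. At almost every $\xi$:*

*(i) the model has exponent $n/L$ over $\mathcal G_b$ and over $\mathcal G_e$;*

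*(ii) the minimax risk for estimating $G$ in $W_1$ over $\mathcal G_b$ is $(\log N)^{-n/L}$ up to powers of $\log\log N$, and $\hat G$ attains it.*

*The lower bounds hold at every $\xi$.*

*Proof.* We first check that $Z=\Lambda$ is admissible, with $r=n$, $p=L$ and a small $t_0\le\tau$. Take $\Theta$ to be a box containing $\Xi$ and all parameters with unit scales and shapes in $[1,n+1]$.

Condition (A1) follows from (1). For (A2), take unit scales and $\gamma_j^{(k)}=e_j/R$, with $e_j$ and $R$ from Lemma 2.3. Then
$$\Lambda_j(y_1^R,\dots,y_n^R)=\sum_ky_k^{e_j}\,\psi(y_k^{e_j},y_k^R,e_j/R).$$
This is holomorphic and bounded by one on a small polydisc independent of $d$. Its lowest homogeneous part is $\psi(0,0,e_j/R)\pi_j(y)$, as required.

The rest of the proof uses only admissibility and $q>n$, and we write it in terms of $q$.

*Upper bounds.* Over $\mathcal G_e$, the function $f=\phi_{\hat G}-\phi_G$ is holomorphic and uniformly bounded on $\{\Re s_i>-\beta\}$. Fix $r_0<\min(1,\beta/4)$. By Lemma 3.1 and Theorem 2.4, with probability at least $1-C/N$,
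$$\|f\|_{\mathbb D_{r_0}}\le e^{-\omega},\qquad\omega=c(\log N)^{n/q}(\log\log N)^{-3q-1}.$$
Lemma 2.1 gives $\|f\|_{\mathcal B}\le Ce^{-c\omega}$. The losses are bounded, so the exceptional event contributes only $C/N$. This proves the upper bound in (i).

Over $\mathcal G_b$, the function $f$ is entire and $\|f\|_{\mathbb D_\varrho}\le2e^{qA\varrho}$. Put $\varrho=c\omega/\log\omega$ with $c$ small. The three circles theorem with radii $r_0,\varrho,2\varrho$ gives $\|f\|_{\mathbb D_\varrho}\le e^{-\varrho}$.

Take a 1-Lipschitz function on $[0,A]^q$ vanishing at zero, and extend it with uniformly bounded support and Lipschitz constant. Convolve it with an approximate identity at scale $1/\varrho$ whose Fourier transform is supported in $[-\varrho,\varrho]^q$. This changes it by at most $C/\varrho$. Fourier inversion and Kantorovich duality then give
$$W_1(\hat G,G)\le C/\varrho+C\varrho^q\|f\|_{\mathbb D_\varrho}\le C/\varrho.$$
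This is the upper bound in (ii).

*Lower bounds.* Let $d$ be as in Lemma 2.5 with $(r,p)=(n,q)$. Put $D=(n+1)d+3$ and $v_i(s)=e^{-s_i/D}$.

By (1) and analyticity, $\Lambda(\tau t;\xi)$ is Hölder continuous in $t$. In the variables $x_k=\log t_k$ it is bounded and holomorphic on $\Omega^n$, for small $\eta$. The same holds, uniformly in $D$, for $u(t)=v(\Lambda(\tau t;\xi))$. Let $P$ be the polynomial given by Lemma 2.5, and define
$$Q(v)=v_1\cdots v_q(1-v_1)^2P(v)^{n+1},\qquad f(s)=c\,Q(v(s))/|Q|_1,$$
where $|Q|_1$ is the sum of the moduli of the coefficients.

Then $f$ is the Laplace transform of a signed measure $\nu$ of total variation $c$ on the grid $\{1/D,\dots,1\}^q$. Also $f(0)=0$ and $\nabla f(0)=0$. By (4) for $P$ on $[1/4,1/2]^q$, we have $|Q|_1\ge e^{-Cd}$.

Every term in a derivative of $f$ of order at most $n$ contains a factor $P(v)$. Hence (5) is at most $e^{Cd}N^{-3}\le1/(2N)$, and Lemma 3.2 applies.

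The set $v(\mathcal B)$ contains a cube of side $c/d$, so (4) for $Q$ gives $\|f\|_{\mathcal B}\ge e^{-Cd\log d}$. The measures $\nu_\pm$ occupy disjoint parts of the grid, so $W_1(G_+,G_-)\ge c/d$. Since $d\asymp(\log N\log\log N)^{n/q}$, both lower bounds follow. ∎

Without exponential moments, $\phi_G$ need not be holomorphic at the origin. We can still work near an interior point by letting one individual survive for a fixed time. This uses up one individual and one cause.

**Theorem 5.2.** *Let $2\le n<L$ and $\kappa=(n-1)/(L-1)$. Over $\mathcal G_v$, part (b) of Definition 1 holds at almost every $\xi$. For Weibull hazards with shapes common to the individuals, part (a) holds at every $\xi$.*

*Proof. Upper bound.* Enlarge $\Xi$ as before, and let $\theta=(\xi,x)$ with $x\in[\tau/2,\tau]$. For small $t_2,\dots,t_n$, put $X_j=\sum_{k\ge2}H_j^{(k)}(t_k)$. Define $t_1\in(0,x)$ by
$$H_1^{(1)}(t_1)+X_1=H_1^{(1)}(x).$$
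Write $H^{(1)}=(H_1^{(1)},\dots,H_L^{(1)})$. By the analytic inverse function theorem,
$$\Lambda(t;\xi)=H^{(1)}(x)+(0,Z_2,\dots,Z_L),\qquad Z_j=X_j+X_1\chi_j(X_1,\theta).$$
Here $\chi_j$ is holomorphic and bounded in a complex neighbourhood of $\{0\}\times\Theta$, where $\Theta$ is the range of $\theta$.

The map $Z$ is admissible with $(r,p)=(n-1,L-1)$. Condition (A1) follows from (1). For (A2), take $x=\tau$ and unit scales. Give causes $2,\dots,L$ the shapes supplied by Lemma 2.3, which are at most $n$, and give cause 1 the shape $n+1$. Then $X_1$ vanishes to order $(n+1)R$ in $y$, so $Z_j$ and $X_j$ have the same lowest homogeneous part.

Fix $r_0\le1$ with $4r_0<\min_{j,\theta}H_j^{(1)}(x)$. By Fubini's theorem, for almost every $\xi$ there is a set $E_0$ of positive measure on which $x\mapsto\ell_0(\xi,x)$ is bounded.

Put $f=(\phi_{\hat G}-\phi_G)/2$. On the event of Lemma 3.1, apply Theorem 2.4 to $z\mapsto f(H^{(1)}(x)+(0,z))$ for each $x\in E_0$. We obtain
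$$|f|\le\exp\{-c(\log N)^\kappa(\log\log N)^{-3L}\}$$
on the set
$$E=\{H^{(1)}(x)+(0,z):\ x\in E_0,\ z\in[0,r_0]^{L-1}\}.$$
This set is fixed, has positive measure, and lies in a box in $(0,\infty)^L$. Lemma 2.1 transfers the bound to $\mathcal B$.

*Lower bound.* Let $\gamma_1,\dots,\gamma_L$ be the common shapes. Define
$$\sigma_j=\frac{\min_i\gamma_i}{2\gamma_j},\qquad w_j(s)=\frac{s_j^{\sigma_j}}{\sum_{i=1}^Ls_i^{\sigma_i}},\qquad w=(w_1,\dots,w_{L-1}).$$
Since $\sigma_j\le1/2$, each $w_j$ is holomorphic and bounded by two on $\{|\arg s_i|<2\pi/3\}$.

For a real polynomial $P$ of degree at most $d$ with $[P]=1$, put
$$f(s)=P(w(s))^{n+1}\prod_{i=1}^q\Big\{\frac{s_i}{(1+s_i)^2}\Big\}^{a},\qquad a=q+n+4.\tag{6}$$
Cauchy's estimates on polydiscs of radii $c|s_i|$ give, for $\Re s_i>0$ and $|\mu|\le a$,
$$|\partial^\mu f(s)|\le e^{Cd}\prod_i|s_i|^{a-\mu_i}(1+|s_i|)^{-2a}.$$
By the Paley–Wiener theorem, $f$ is the Laplace transform of a real function $g$ on the positive orthant with $\|(1+|\epsilon|)^ag\|_{L^2}\le e^{Cd}$. The Cauchy–Schwarz inequality gives $\int(1+|\epsilon|^2)|g|\le e^{Cd}$. Also $f$ and $\nabla f$ vanish at zero. Thus $e^{-C_1d}f$ meets the hypotheses of Lemma 3.2 for large $C_1$.

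The same Cauchy estimates and Leibniz's rule give
$$|\partial^\mu f(s)|\le e^{Cd}|P(w(s))|\qquad(s\in(0,\infty)^q,\ |\mu|\le n).\tag{7}$$

Since $\Lambda_j(\lambda t)=\lambda^{\gamma_j}\Lambda_j(t)$, the vector $w(\Lambda(t))$ is unchanged when $t$ is multiplied by $\lambda>0$. It is therefore enough to consider the $n$ faces of $(0,1]^n$ on which one coordinate equals one.

On each face, $w\circ\Lambda$ satisfies the hypotheses of Lemma 2.5 with $(r,p)=(n-1,L-1)$. Indeed, each $\Lambda_j$ is a positive constant plus positive multiples of terms $e^{\gamma_jx_k}$. Terms with very negative $\Re x_k$ are small compared with the constant. The other terms have positive real part on $\Omega$ when $\eta$ is small. So $\Re\Lambda_j\ge c$ on $\Omega^{n-1}$.

Choose $P$ by Lemma 2.5. By (7), the bound (5) is at most $1/(2N)$. Since $w(\mathcal B)$ contains a cube, (4) gives $\|f\|_{\mathcal B}\ge e^{-Cd}$. Hence every estimator has risk at least $e^{-Cd}$, with $d\asymp(\log N\log\log N)^\kappa$. ∎

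The upper bounds cannot hold at every parameter.

**Proposition 5.3.** *Let $q>n$, and let the baseline hazards be Weibull with rational shapes. Then two distinct members of $\mathcal G_b$ give the same law of the uncensored data.*

*Proof.* Let $m$ be a common denominator of the shapes. The $q$ functions $\Lambda_i$ are polynomials in the $n$ variables $t_k^{1/m}$. So $P(\Lambda(t))\equiv0$ for some non-zero real polynomial $P$.

Let $g$ be a smooth density with compact support in $(0,1)^q$, and put $\nu=c\,\partial_1^2P(\partial)^{n+1}g$ with $c$ small. Its Laplace transform is $c\,s_1^2P(s)^{n+1}\phi_g(s)$. This is not identically zero, and its derivatives of order at most $n$ vanish at every $\Lambda(t)$. Lemma 3.2, applied for every $\tau$, proves the claim. ∎

With $n=2$ and $L\ge3$, this contradicts Theorem 4.1 of Ghosh et al. (2024), already for exponential hazards. Theorems 4.1 and 5.2 above recover identifiability of $G$ for pairs at almost every $\xi$, under finite variances.

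## 6 Non-parametric correlated cause-specific frailty model

Here $q=nL$ and $\Lambda(t;\xi)=(H_j^{(k)}(t_k))_{j,k}$. Each additional individual brings $L$ new frailties, so larger clusters do not improve the exponent.

**Theorem 6.1.** *For every $n\ge1$ and almost every $\xi$, the model has exponent $1/L$ over $\mathcal G_b$ and over $\mathcal G_e$. The minimax $W_1$ risk over $\mathcal G_b$ is $(\log N)^{-1/L}$ up to powers of $\log\log N$. The lower bounds hold at every $\xi$.*

*Proof.* By the proof of Theorem 5.1, it suffices to show that $\Lambda$ is admissible with $(r,p)=(n,nL)$. Condition (A1) again follows from (1).

Take $e_j$ and $R$ from Lemma 2.3 for the pair $(1,L)$. Then $R\asymp d^{L-1}=d^{q/n-1}$. With unit scales and $\gamma_j^{(k)}=e_j/R$, the lowest parts in (A2) are $\psi(0,0,e_j/R)\,y_k^{e_j}$. For each $k$, the monomials of degree at most $d$ in $y_k^{e_1},\dots,y_k^{e_L}$ are independent. Their products over $k$ are independent because the variables are different. This proves (A2). ∎

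**Theorem 6.2.** *For Weibull hazards and every $\xi$, two distinct members of $\mathcal G_v$ give the same law of the uncensored data. In particular, the minimax risk over $\mathcal G_v$ does not tend to zero.*

*Proof.* Define $w$ as in the proof of Theorem 5.2, using only the $L$ coordinates and shapes of the first individual. Then $w_1(\Lambda(t))$ is a constant $c_1\in(0,1)$.

Take $P(w)=w_1-c_1$ in (6). The function $f$ is not identically zero, and by analyticity $\|f\|_{\mathcal B}>0$. By (7), its derivatives of order at most $n$ vanish at every $\Lambda(t)$. Apply Lemma 3.2 to a small multiple of $f$, for every $\tau$. ∎

For $n=2$, this contradicts Theorem 5.1 of Ghosh et al. (2024) at every Weibull parameter.

## 7 Concluding Remarks

Clusters can replace covariates in learning the dependence between competing risks, at a cost fixed by the cluster size and the number of frailties. For light-tailed frailties with $q>n$, reaching accuracy $\delta$ requires $\log N=\{\log(1/\delta)\}^{q/n+o(1)}$ at almost every parameter. Under shared cause-specific frailty, pairs give a polynomial rate for two causes. For three causes, a polynomial rate needs clusters of three. The light-tailed upper bounds also hold on compact subsets of the closed orthant, by the same use of Lemma 2.1, so they cover net survival functions.

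Several questions remain. We have not described the exceptional null set, and Proposition 5.3 shows that the upper bounds cannot be locally uniform in $\xi$ for Weibull hazards. The lower bounds on rates concern finite follow-up, and either the uniform loss on a box or the Wasserstein loss. A prescribed functional may be easier to estimate. Finally, for $2\le n<L$ over $\mathcal G_v$, outside the Weibull case of Theorem 5.2, we have only placed the best rate between the exponents $(n-1)/(L-1)$ and $n/L$.
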